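# A SHORT PROOF OF THE SAMPLING BOUND FOR A SUPERPOSITION OF PULSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pulse-field is an $N$-pixel image formed by convolving $S$ separated spikes with an unknown kernel supported on a fixed domain $\Omega$. The sampling theorem of Hegde and Baraniuk states that such images are stably embedded by a number of random measurements that is additive in $S$ and $|\Omega|$. We give a short, complete proof. It consists of counting monomials, applying Cramer's rule, and taking one union bound. For a normalized i.i.d. subgaussian matrix, we show that $M=\mathcal O(\delta^{-2}(|\Omega|+S\ln(eN/S)+t))$ measurements preserve all squared pairwise distances to within a factor $1\pm\delta$, with probability at least $1-e^{-t}$. This implies the original bound, with its logarithms read as at least 1. It also removes the factor $\ln(1/\delta)$ and allows the pulses to overlap.

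***Index Terms***— Compressive sensing, sparse convolution, restricted isometry property, norming sets

## 1. INTRODUCTION

Compressive Sensing (CS) [1, 2] acquires a signal through a few random linear measurements. Its guarantees rest on a stable embedding: the measurements must nearly preserve the distance between any two signals of the model. For sparse signals, this is proved by covering finitely many subspaces with nets.

Blurred sparse images do not, in general, form a finite union of subspaces. Hegde and Baraniuk [3, 4] stated a stable embedding theorem for them, with a proof based on nets. However, Walk and Jung [5] pointed out that this argument relies on a linear structure that a set of convolutions may lack. They obtained embeddings under an additional lower bound on the norm of a convolution, or of a difference of convolutions [5, 6]. More recently, Zhang and Kileel [7] embedded images of arbitrary polynomial maps by using *norming sets* in place of nets. Their argument uses Zariski closures, Bézout's theorem and a bound on Hilbert functions. For a quadratic map in $k$ variables it gives order $k\log k$ measurements. For pulse-fields this contains a term $|\Omega|\log|\Omega|$, which the bound of [3] does not allow.

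In this paper, we prove the bound of [3] from one elementary lemma and the standard concentration inequality for a single vector. We use no covering numbers, chaining, algebraic geometry, or analysis of how pulses overlap.

The closest earlier work is [7], and we follow its outline of a norming set and a union bound. Building norming sets from large determinants and high powers is also a known technique; see Bloom, Bos, Calvi and Levenberg [8] and Altschuler and Parrilo [9]. Our contribution is to count dimensions directly in the parameters of the model, on the set where the difference of two images has norm one. This replaces the algebraic geometry by a count of monomials, and it gives $k$ in place of $k\log k$.

Section 2 recalls the background. Section 3 contains the model and the whole proof. Section 4 gives two further applications, and Section 5 closes with some remarks.

## 2. PRELIMINARIES

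Images are real arrays on an $n\times n$ grid, viewed as vectors in $\mathbb R^N$ with $N=n^2$. We write $*$ for circular convolution and $\|\cdot\|$ for the Euclidean norm. We use the standard estimate $\binom ab\le(ea/b)^b$.

### 2.1. Subgaussian measurements

An $M\times N$ *i.i.d. subgaussian matrix* $\Phi$ has entries $\xi_{ij}/\sqrt M$, where the $\xi_{ij}$ are i.i.d. with mean 0 and variance 1, and $\mathbb E e^{s\xi_{ij}}\le e^{\kappa s^2}$ for all real $s$. The only outside result in our main proof is the following [10, Lemmas 9.7 and 9.8]. There is a constant $c>0$, depending only on $\kappa$, such that for each fixed unit vector $u$ and each $\epsilon\in(0,1)$,

$$
\mathbb P\left(\left|\|\Phi u\|^2-1\right|>\epsilon\right)\le 2e^{-cM\epsilon^2}. \tag{1}
$$

### 2.2. Norming sets

A finite set $Q$ is *norming* for a class of functions on a set $U$ if the supremum of $|g|$ over $U$ is at most a fixed multiple of its maximum over $Q$, for every $g$ in the class. We need this for quadratic forms, as in [7, 11]. The classical way to obtain such a set is to maximize an interpolation determinant, which gives Fekete points or an Auerbach basis. Approximate maximizers, which we use to avoid compactness, appear as barycentric spanners in [12]. Passing to high powers then reduces the multiple to a constant [8, 9]; Barvinok [13] uses the same device in convex geometry. We prove below everything that we need from these ideas.

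## 3. A STABLE EMBEDDING OF 2D PULSES

### 3.1. Motivation

The difficulty is cancellation. A spike at pixel $a$ blurred by a one-pixel kernel at $b$ gives the same image as a spike at $b$ blurred by a one-pixel kernel at $a$. Hence two images with different spike locations can be arbitrarily close. Approximating each of them to a fixed accuracy then says nothing about the direction of their difference.

We therefore approximate nothing. We use only the fact that a difference of two images is a quadratic polynomial in $2(S+|\Omega|)$ parameters once the spike locations are fixed.

### 3.2. Signal model

**Definition 1** [3]. Fix a set of pixels $\Omega$, an integer $S\ge1$ and a separation $\Delta>0$. The *2D pulse-field model* $\mathcal M(S,\Omega,\Delta)$ consists of the images $x*h$, where $h$ is supported in $\Omega$, and $x$ is supported on $S$ pixels at mutual distance at least $\Delta$.

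Distance may be measured in $\ell_1$, $\ell_2$ or $\ell_\infty$, with or without wraparound. We assume that $S$ such pixels exist. We also assume that $\Delta\le2n$; this is automatic for $S\ge2$, while for $S=1$ the separation plays no role in the model. In [3], $\Omega$ is moreover a disc of diameter less than $\Delta$, but we do not need this.

### 3.3. A small norming set

**Lemma 1.** *Let each coordinate of $f:\mathbb R^k\to\mathbb R^N$ be a polynomial of degree at most 2, where $k\ge1$. There is a set $Q$ of at most $90^k$ unit vectors such that, for every real $N\times N$ matrix $A$ and every unit vector $u$ in the image of $f$,*

$$
|u^\top Au|\le 2\max_{q\in Q}|q^\top Aq|. \tag{2}
$$

*Proof.* Let $\Theta=\{\theta:\|f(\theta)\|=1\}$, which we may assume is nonempty, and let $r=8k$. Let $V$ be the linear span, over all $A$, of the functions

$$
p_A(\theta)=\left(f(\theta)^\top Af(\theta)\right)^r,\qquad\theta\in\Theta .
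$$

These functions are bounded, because $\|f\|=1$ on $\Theta$. They are restrictions of polynomials of degree at most $4r=32k$ in $k$ variables. Counting monomials, and noting that $p_I=1$, we get

$$
1\le D:=\dim V\le\binom{33k}{k}\le(33e)^k\le 90^k .
$$

Take a basis $v_1,\dots,v_D$ of $V$. The determinant $\det[v_i(\theta_j)]$ is a bounded function of $(\theta_1,\dots,\theta_D)\in\Theta^D$. It is not identically zero, since the $v_i$ are linearly independent. Fix $\theta_1,\dots,\theta_D$ at which its absolute value is at least half its supremum, and put $Q=\{f(\theta_1),\dots,f(\theta_D)\}$.

Let $\theta\in\Theta$. By Cramer's rule, $v_i(\theta)=\sum_j\lambda_jv_i(\theta_j)$ for all $i$, where $\lambda_j$ is the determinant with $\theta_j$ replaced by $\theta$, divided by the chosen determinant. Thus $|\lambda_j|\le2$. By linearity the same identity holds for $p_A$, so for $u=f(\theta)$,

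$$
|u^\top Au|^r=\Big|\sum_{j=1}^D\lambda_j\,p_A(\theta_j)\Big|\le 2D\max_{q\in Q}|q^\top Aq|^r .
$$

Since $2D\le2\cdot90^k\le256^k=2^r$, taking $r$-th roots gives (2). $\square$

### 3.4. Sampling bound

**Theorem 1.** *Let $\delta\in(0,1)$ and $t>0$. Let $\Phi$ be an $M\times N$ i.i.d. subgaussian matrix with*

$$
M\ge\frac{4}{c\,\delta^2}\left(10(S+|\Omega|)+2S\ln\frac{eN}{S}+t\right), \tag{3}
$$

*where $c$ is the constant in (1). With probability at least $1-e^{-t}$, all $z_1,z_2\in\mathcal M(S,\Omega,\Delta)$ satisfy*

$$
(1-\delta)\|z_1-z_2\|^2\le\|\Phi z_1-\Phi z_2\|^2\le(1+\delta)\|z_1-z_2\|^2. \tag{4}
$$

*Proof.* For each ordered pair $(\sigma_1,\sigma_2)$ of sets of $S$ pixels, apply Lemma 1 to the quadratic map

$$
f(x_1,h_1,x_2,h_2)=x_1*h_1-x_2*h_2,\qquad x_i\in\mathbb R^{\sigma_i},\quad h_i\in\mathbb R^{\Omega},
$$

which has $k=2(S+|\Omega|)$ variables. Let $Q$ be the union of the resulting sets. It does not depend on $\Phi$, and

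$$
|Q|\le\binom NS^2\,90^{2(S+|\Omega|)} .
$$

Since $2\ln90<9$, condition (3) gives $cM\delta^2/4\ge\ln(2|Q|)+t$. By (1) and a union bound, with probability at least $1-e^{-t}$ we have

$$
\left|\|\Phi q\|^2-1\right|\le\delta/2\quad\text{for all }q\in Q .
$$

Suppose this holds, and let $z_1\ne z_2$ belong to the model. The unit vector $u=(z_1-z_2)/\|z_1-z_2\|$ lies in the image of one of the maps $f$, because we may divide $x_1$ and $x_2$ by $\|z_1-z_2\|$. Applying (2) with $A=\Phi^\top\Phi-I$ gives $\left|\|\Phi u\|^2-1\right|\le\delta$, which is (4). $\square$

The proof never uses the separation, so Theorem 1 holds for all $S$-sparse $x$, including those whose pulses overlap.

It remains to rewrite (3) in the notation of [3]. As usual inside $\mathcal O(\cdot)$, we read logarithms as at least 1, and write $\ln_+a=\ln\max(a,e)$. Some such convention is necessary: $\ln(1/\delta)$ tends to 0 as $\delta\to1$, whereas (4) forces $M\ge|\Omega|$ already for $S=1$.

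**Corollary 1** (Theorem 1 of [3]). *For the model of Section 3.2, the conclusion of Theorem 1 holds whenever*

$$
M\ge\frac{48}{c\,\delta^2}\left((S+|\Omega|)\ln_+\frac1\delta+S\ln_+\Big(\frac NS-\Delta\Big)+t\right). \tag{5}
$$

*Proof.* Put $\rho=N/S$ and $b=\lceil\Delta/2\rceil\le n$. Divide the grid into $\lceil n/b\rceil^2$ blocks with sides at most $b$. Two pixels in one block are at distance at most $2(b-1)<\Delta$, so each block holds at most one spike. Hence $S\le(2n/b)^2\le16N/\Delta^2$, that is, $\Delta\le4\sqrt\rho$.

It follows that either $\rho\le64$ or $\rho\le2(\rho-\Delta)$. In both cases $\ln(e\rho)\le6\ln_+(\rho-\Delta)$. Thus (5) implies (3). $\square$

If $\delta\le1/2$ and $N/S-\Delta\ge1$, then (5) may be written with ordinary logarithms after tripling its constant. Indeed, in that range $\ln_+(1/\delta)\le\frac32\ln(1/\delta)$ and $\ln_+(\rho-\Delta)\le\frac32\ln(1/\delta)+\ln(\rho-\Delta)$.

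## 4. EXAMPLES

The argument applies to circular convolution in any dimension. We record two consequences.

*Unknown kernel support.* Suppose that $x$ is supported in one of $L_S$ given sets of size $S$, and $h$ in one of $L_F$ given sets of size $F$. This is the pulse stream model of [4]. The proof of Theorem 1 now involves $(L_SL_F)^2$ quadratic maps, each in $2(S+F)$ variables. Hence (4) holds on this model with probability at least $1-e^{-t}$ provided that

$$
M\ge\frac{4}{c\,\delta^2}\big(10(S+F)+2\ln(L_SL_F)+t\big).
$$

*The conjecture of Walk and Jung.* Fix supports of sizes $S$ and $F$ for $x$ and $h$, and let $\Phi$ have i.i.d. $\mathcal N(0,1/M)$ entries. For this matrix, (1) holds with $\epsilon^2/4-\epsilon^3/6$ in place of $c\epsilon^2$ [14]. Apply Lemma 1 to $f(x,h)=x*h$, and take a union bound with $\epsilon=\delta/2$. For every $\delta\in(0,1)$, we obtain

$$
\left|\|\Phi(x*h)\|^2-\|x*h\|^2\right|\le\delta\|x*h\|^2
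$$

for all $x,h$ with these supports, except with probability at most

$$
2\cdot90^{S+F}e^{-M(3\delta^2-\delta^3)/48}.
$$

Walk and Jung [5, Section IV] conjectured this estimate with $(d/\delta)^{S+F}$ in place of $90^{S+F}$, for some constant $d$. Their conjecture therefore holds with $d=90$.

## 5. DISCUSSION

We have proved the sampling bound for 2D pulse-fields by reducing it to a finite set of test vectors. The key step is to raise the distortion to a power proportional to the number $k$ of parameters. Such powers span a space of dimension $e^{\mathcal O(k)}$. Interpolation in that space loses a factor of at most twice its dimension, and taking the root turns this loss into the constant 2. The test vectors do not depend on $\delta$, which is why no factor $\ln(1/\delta)$ appears. We have not optimized the constants. Our results concern the embedding only, and they do not address the convergence of the recovery algorithm in [3].
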